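\documentclass[11pt,oneside]{article}
\usepackage{amsthm, amsmath, amssymb, hyperref}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}
\def\cost{\mathcal{C}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal cost and profit in stochastic hypergraph matching: a Brownian formula with bounded error in heavy traffic and at high volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known stability criteria for stochastic matching on weighted hypergraphs involve the arrival law only through its mean. We ask how much of this law is needed to determine the optimal long-run storage cost or profit. Weights may be real and of either sign, provided that the initial buffer holds a fixed stock of the items which matchings produce. Arrivals are i.i.d.\ batches, possibly correlated between classes, or a subordinator.

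We show that in heavy traffic and at high volume, the mean and the covariance suffice up to a bounded additive error. At distance of order $\eps$ from a face of the stability region, of any codimension, the optimal storage cost is $\Gamma_0/\eps+O(1)$. At volume $n$, with a degenerate fluid programme, the optimal profit is the fluid value minus $\Gamma\sqrt n$, up to $O(1)$. Both statements follow from one theorem, and the constants are values of multidimensional Brownian singular control problems.

We assume bounded third moments, a non-singular workload covariance and, when several stability constraints are nearly tight, slacks of comparable order. Neither the order of the error nor the moment exponent can be improved. The proof rests on a convolution which turns stationary controls of a random walk into stationary controls of a Brownian motion, and conversely.
\end{abstract}

\section{Introduction}

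In stochastic matching on a hypergraph, items of finitely many classes arrive at random and wait in a buffer, and a controller removes them in groups prescribed by the hyperedges. Nguyen and Bu\v{s}i\'{c} \cite{NB2} widened this model in three directions: a matching may consume or produce any real quantity of each class, items may come in correlated batches, and time may be continuous. They gave stability criteria, and named two questions for which stability is a prerequisite, namely minimising the storage cost and maximising the profit. These two questions are our subject.

\subsection{Storage cost}

Stabilisable arrival rates lie in the cone generated by the hyperedges, and storage becomes expensive near its boundary. Near the interior of a facet there is one bottleneck. The cost is then governed by one linear function of the buffer, called the workload, which can be controlled by a threshold.

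Near a face of codimension $k$, the workload has dimension $k$. This already occurs on the cycle $1,2,3,4,5$ with rates close to $(1,2,1,1,1)/6$, where each of the independent sets $\{2,4\}$ and $\{2,5\}$ has the same rate as its neighbourhood. The threshold is then replaced by a free boundary, which in general has no explicit description.

\subsection{Profit}

Suppose now that matchings earn rewards and that $n$ batches arrive per unit of time. The leading term of the profit is given by a linear programme in the matching rates, which we call the fluid programme. When it is degenerate, as happens when the supplies of different parts are exactly balanced, random imbalances must either be stored or be absorbed by less profitable matchings. This is again a control problem for a workload, whose dimension measures the degeneracy.

\subsection{Correlated batches and continuous time}

In the criteria of \cite{NB2}, batch sizes, correlations and the choice between discrete and continuous time play no role. For cost and profit, the central limit theorem suggests that the covariance must be added to the rates. It suggests this only to leading order, whereas the quantities concerned tend to infinity. We prove that all the remaining features of the arrival law together contribute a bounded amount.

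\subsection{Literature review}

\subsubsection{Storage cost}

Stability on hypergraphs was characterised by Nguyen and Bu\v{s}i\'{c} \cite{NB1,NB2,NB4} and by Mathieu \cite{Mathieu}, who also gave a policy whose cost has the optimal order. Bounded regret in heavy traffic was obtained by Bu\v{s}i\'{c} and Meyn \cite{BM} for bipartite graphs, by Nguyen, Bu\v{s}i\'{c} and Meyn \cite{NBM} for general graphs, and by Nguyen and Bu\v{s}i\'{c} \cite{NBopt} for weighted hypergraphs with batches of finite third moment. These three works assume a single bottleneck. Gurvich and Ward \cite{GW} allow a multidimensional imbalance process, and obtain optimality to leading order over a finite horizon, under structural conditions on the network.

\subsubsection{Profit}

Nazari and Stolyar \cite{NS} gave a policy whose average reward is asymptotically optimal. Kerimov, Ashlagi and Gurvich \cite{KAG} and Gupta \cite{Gupta} obtained bounded regret under a general position condition, which excludes degenerate fluid programmes. For assemble-to-order systems at high volume, Plambeck and Ward \cite{PW} proved asymptotic optimality on the scale $\sqrt n$.

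\subsubsection{Accuracy of diffusion approximations}

The reduction to a workload comes from Harrison and Van Mieghem \cite{HVM} and Meyn \cite{Meyn}. Error bounds for diffusion approximations of control problems usually follow from a Taylor expansion of the value function \cite{AG,BGH,ABC}, which calls for more than two derivatives. Mollifying the value function, as in Krylov's method \cite{Krylov}, avoids this requirement but gives a slower rate. We know of no published bounded-error estimate for a multidimensional singular control problem of the kind considered here. Our comparison works with stationary measures, and needs no smoothness of the value function or of the free boundary.

\subsection{Contributions and organisation}

Our main result, Theorem \ref{thm:main}, gives the optimal long-run value of storage cost minus rewards as a fluid term, plus a Brownian term, plus a bounded error. The workload may have any dimension. The hypotheses are the initial stock \eqref{eq:stock} and Assumption \ref{ass}, which asks for bounded third moments, a non-singular workload covariance and comparable slacks.

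\begin{itemize}
\item Section \ref{sec:prelim} defines the model and the Brownian problem. Section \ref{sec:relax} describes controls of the workload by pairs of measures.
\item Section \ref{sec:kernel} contains the main new idea. We construct a convolution which carries such a pair from the random walk to the Brownian motion, or back, at a bounded additional cost.
\item Section \ref{sec:lower} deduces the lower bound. Section \ref{sec:upper} constructs a matching policy which attains it up to a constant.
\item Section \ref{sec:conseq} specialises the result to storage cost and to profit, and shows that the error term and the moment assumption are sharp.
\item Section \ref{sec:cont} treats subordinator arrivals in continuous time.
\end{itemize}
Section \ref{sec:concl} states what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Matching models and policies}

Let $V$ and $E$ be finite, and let $G\in\R^{V\times E}$ have columns $G_e$. A type-$e$ matching subtracts $G_e$ from the buffer. The batches $A_1,A_2,\ldots$ are i.i.d.\ in $\R^V_{\ge0}$, with law $\mu$ and mean $\bar\mu$, and $S(t)=A_1+\dots+A_t$. If $N(t)\in\N^E$ counts the matchings made up to time $t$, with $N(0)=0$, the buffer is
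\[
Z(t)=Z(0)+S(t)-GN(t).
\]
We assume that the initial buffer is deterministic and satisfies
\begin{equation}
\label{eq:stock}
Z_v(0)\ge\sum_{e\in E}\max(-G_{v,e},0)\qquad\text{for all }v\in V.
\end{equation}
This is no restriction for non-negative weights. For general weights it prevents deadlock, as does the large initial stock assumed in \cite[Section 7]{NB2}. We write $|\cdot|$ for the Euclidean norm.

\begin{definition}
A policy is a non-decreasing process $N$, adapted to a filtration $(\mathcal H_t)$ for which $A_t$ is $\mathcal H_t$-measurable and independent of $\mathcal H_{t-1}$. It must be possible to carry out the matchings of period $t$ one at a time, after $A_t$ has arrived, whilst keeping the buffer non-negative. The policy is admissible if each $N(t)$ is integrable and $\limsup_T T^{-1}\sum_{t\le T}\E|Z(t)|<\infty$.
\end{definition}

Fix storage costs $c\in\R^V_{>0}$, rewards $r\in\R^E$ and a small parameter $\eps>0$. Let
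\[
J_T=\frac1T\,\E\Big[\sum_{t=1}^Tc\cdot Z(t)-\eps^{-2}\,r\cdot N(T)\Big],\qquad J^*=\inf\,\limsup_{T\to\infty}J_T,
\]
where the infimum is over admissible policies. For $r=0$, this is the optimal average storage cost. If $n=\eps^{-2}$ batches arrive per unit of time, then $-J^*$ is the optimal profit per unit of time.

\subsection{Workload}

Fix a non-zero vector $\mu^0$ of reference rates for which the fluid programme
\begin{equation}
\label{eq:fluid}
\max\{r\cdot\lambda \mid G\lambda=\mu^0,\ \lambda\ge0\}
\end{equation}
is feasible and bounded. By the Goldman--Tucker theorem \cite{GT}, it has a strictly complementary primal-dual solution $(\lambda,y)$. This means that the losses $a_e=y\cdot G_e-r_e$ are non-negative, and that $\lambda_e>0$ exactly when $a_e=0$. Put $E_0=\{e\mid\lambda_e>0\}$ and $E_1=E\setminus E_0$. Every admissible policy satisfies
\begin{equation}
\label{eq:reduced}
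J_T+\frac{y\cdot\bar\mu}{\eps^2}=\frac1T\,\E\Big[\sum_{t=1}^Tc\cdot Z(t)+\frac{a\cdot N(T)}{\eps^2}\Big]+\frac{\E[y\cdot(Z(T)-Z(0))]}{\eps^2T}.
\end{equation}

Let $\Pi$ be the orthogonal projection whose kernel is the span of $\{G_e\mid e\in E_0\}$. We identify the workload space $\Pi(\operatorname{Im}G)$ isometrically with $\R^k$. We suppose that $k\ge1$, since otherwise there is no workload to control. Matchings in $E_0$ leave the workload unchanged, and the others move it by $-g_e$, where $g_e=\Pi G_e$. Let $K$ be the cone generated by the $g_e$. Write $X_t=\Pi A_t$, and let $X$ denote a generic step, with law $\nu$.

\begin{assumption}
\label{ass}
For some $M\ge1$, $b\in\R^k$ and symmetric $k\times k$ matrix $\Sigma$:
\begin{enumerate}
\item $A_1\in\operatorname{Im}G$ almost surely, $\E|A_1|^3\le M$, and $|\bar\mu-\mu^0|\le M\eps$;
\item $|\E X-\eps b|\le M\eps^2$ and $|\Cov X-\Sigma|\le M\eps$;
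\item the eigenvalues of $\Sigma$ lie in $[1/M,M]$;
\item $|b|\le M$, and the ball of centre $b$ and radius $1/M$ is contained in $K$.
\end{enumerate}
\end{assumption}

\begin{remark}
The last condition says that the nearly tight stability constraints all have slacks of order $\eps$. It allows $b=0$ when $K=\R^k$. The matrix $G$ need not be surjective, so bipartite models with paired arrivals are allowed. For single arrivals with $\mu^0>0$, the limiting covariance is non-singular, because its value in a workload direction $\theta$ is $\sum_v\theta_v^2\mu^0_v$.
\end{remark}

Throughout, $C$ denotes a positive constant depending only on $G$, $c$, $r$, $Z(0)$, $\mu^0$, $\lambda$, $y$ and $M$, which may change from line to line. We suppose that $\eps\le\eps_0$, for a small constant $\eps_0$ of the same kind. In particular, $\mu$, $b$ and $\Sigma$ may vary with $\eps$.

The least cost of holding a workload $w$, and the least loss incurred by a displacement $z\in K$, are
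\begin{align*}
\bar c(w)&=\min\{c\cdot\zeta\mid\zeta\in\R^V_{\ge0},\ \Pi\zeta=w\},\\
\sigma(z)&=\min\Big\{\sum_{e\in E_1}a_eu_e\ \Big|\ u\in\R_{\ge0}^{E_1},\ \sum_{e\in E_1}u_eg_e=z\Big\}.
\end{align*}
We shall use Hoffman's bound \cite{Hoffman}: if the polyhedron $\{f\mid Bf\le d\}$ is non-empty, its distance from any point $f_0$ is at most $C_B|(Bf_0-d)^+|$, where $C_B$ depends only on the matrix $B$.

\begin{lemma}
\label{lem:lp}
The domain of $\bar c$ contains $\R^k$. On their domains, $\bar c$ and $\sigma$ are convex, positively homogeneous, Lipschitz and at least $|\cdot|/C$. They admit Lipschitz minimisers $\zeta(w)$ and $u(z)$, which vanish at the origin.
\end{lemma}
\begin{proof}
The closed convex cone $\R^k\cap\Pi\R^V_{\ge0}$ contains $X$ almost surely. If it were not $\R^k$, some unit vector $\theta\in\R^k$ would satisfy $\theta\cdot X\ge0$ almost surely. The Cauchy--Schwarz inequality would give $(\E(\theta\cdot X)^2)^2\le\E[\theta\cdot X]\,\E|X|^3\le M^2\eps$, which contradicts Assumption \ref{ass} for small $\eps$.

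Convexity, homogeneity and the lower bounds are immediate, as $c>0$ and $a_e>0$ on $E_1$. By Hoffman's bound, the value of a linear programme is Lipschitz in its right-hand side, on the set where it is finite. Take the lexicographically smallest minimiser. Each of its coordinates is the value of a linear programme whose right-hand side consists of the data, the optimal value and the preceding coordinates. Hence it is Lipschitz, by induction.
\end{proof}

\subsection{The Brownian problem}

Consider a Brownian motion with drift $b$ and covariance $\Sigma$, which may be pushed in the direction $-g_e$ at price $a_e$ and which pays $\bar c$ per unit of time. We use the occupation-measure form of this problem (see \cite{KS}). The unknowns are a probability measure $\pi$ on $\R^k$, the stationary law, and finite non-negative measures $m=(m_e)_{e\in E_1}$, which record where the pushing takes place. They must satisfy
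\begin{equation}
\label{eq:bar}
\int\Big(b\cdot\nabla f+\frac12\tr(\Sigma\nabla^2f)\Big)\dd\pi=\sum_{e\in E_1}\int g_e\cdot\nabla f\dd m_e\qquad\text{for all }f\in C_c^\infty(\R^k).
\end{equation}
Writing $\|\cdot\|$ for total mass, we define
\begin{equation}
\label{eq:gamma}
\Gamma=\Gamma(b,\Sigma)=\inf\Big\{\int\bar c\dd\pi+\sum_{e\in E_1}a_e\|m_e\|\ \Big|\ (\pi,m)\text{ satisfies \eqref{eq:bar}}\Big\}.
\end{equation}
By a cut-off and dominated convergence, \eqref{eq:bar} extends to all smooth $f$ whose first and second derivatives are bounded. Our goal is to prove that $J^*=-\eps^{-2}y\cdot\bar\mu+\eps^{-1}\Gamma+O(1)$.

\section{Workload relaxation}
\label{sec:relax}

This Section and the next use only three facts about $\nu$: the two estimates in item 2 of Assumption \ref{ass}, and $\E|X|^3\le C$. Their results therefore also hold for Gaussian steps with mean $\eps b$ and covariance $\Sigma$.

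\subsection{Controls and balanced pairs}

A \emph{workload control} is an adapted sequence $z_t\in K$. Starting from $w_0=0$, it defines the states before and after control,
\[
x_t=w_{t-1}+X_t,\qquad w_t=x_t-z_t,
\]
and its cost in period $t$ is $\bar c(w_t)+\eps^{-2}\sigma(z_t)$.

On finite measures, define in the sense of distributions
\[
L_1\eta=\nu*\eta-\eta,\qquad L_0\eta=-\eps b\cdot\nabla\eta+\tfrac12\tr(\Sigma\nabla^2\eta),\qquad\partial m=\sum_{e\in E_1}g_e\cdot\nabla m_e.
\]
These operators commute with each other and with convolution by a finite measure.

\begin{definition}
Let $L\in\{L_0,L_1\}$. A probability measure $\pi$ and a family $m=(m_e)_{e\in E_1}$ of finite non-negative measures form an $L$-balanced pair if $L\pi+\partial m=0$. Its cost is
\[
\cost(\pi,m)=\int\bar c\dd\pi+\eps^{-2}\sum_{e\in E_1}a_e\|m_e\|.
\]
The pair is smooth if each of its measures is the convolution of a finite non-negative measure with a non-degenerate Gaussian density.
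\end{definition}

Take the images of a solution of \eqref{eq:bar} under $x\mapsto x/\eps$, and multiply $m$ by $\eps$. This is a bijection onto the $L_0$-balanced pairs, and it gives
\begin{equation}
\label{eq:scaling}
\inf\{\cost(\pi,m)\mid(\pi,m)\text{ is $L_0$-balanced}\}=\Gamma/\eps.
\end{equation}

The natural scale of the workload is $1/\eps$, so we put
\[
\ell(x)=1+\eps|x|,\qquad[\eta]_j=\int\ell^j\dd|\eta|,\qquad\omega(x,z)=|z|\big(\ell(x)+\ell(x-z)\big).
\]
Note that $[\eta*\eta']_j\le[\eta]_j[\eta']_j$. For a family $m$, the quantities $\|m\|$ and $[m]_j$ are summed over $e$. To a jump from $x$ to $x-z$, with $z\in K$, we attach the \emph{jump measures}
\begin{equation}
\label{eq:jump}
n_e=u_e(z)\int_0^1\delta_{x-sz}\dd s.
\end{equation}
They satisfy $\partial n=\delta_{x-z}-\delta_x$, as well as $\sum_ea_e\|n_e\|=\sigma(z)$ and $[n]_1\le C\omega(x,z)$.

\begin{lemma}
\label{lem:limit}
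Suppose that a workload control satisfies
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E[\bar c(w_t)+\eps^{-2}\sigma(z_t)]\le\beta<\infty.
\]
Then there is an $L_1$-balanced pair with $\cost(\pi,m)\le\beta$ and
\[
[m]_1\le C\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\,\omega(x_t,z_t).
\]
\end{lemma}
\begin{proof}
Let $\pi^T$ be the average of the laws of $w_0,\ldots,w_{T-1}$, and let $m^T$ be the average of the expected jump measures of periods $1,\ldots,T$. Then
\[
L_1\pi^T+\partial m^T=T^{-1}(\operatorname{law}(w_T)-\delta_0).
\]
Along a sequence realising the lower limit, Lemma \ref{lem:lp} shows that $\pi^T$ is tight and $\|m^T\|$ is bounded. Extract a weak limit $\pi$ and a vague limit $m$. The equation passes to the limit against compactly supported test functions, and both bounds follow by lower semicontinuity.
\end{proof}

For the converse, we use the flow of Dacorogna and Moser \cite{DM} and the following fact \cite[Proposition 8.1.8]{AGS}. Let a weakly continuous family of probability measures $(\pi_s)_{0\le s\le1}$ solve $\frac{\dd}{\dd s}\pi_s+\operatorname{div}(F_s\pi_s)=0$. Suppose that $F_s$ is locally bounded and locally Lipschitz, uniformly in $s$, and that $\int_0^1\int|F_s|\dd\pi_s\dd s<\infty$. Then the flow of $F$ exists on $[0,1]$ from $\pi_0$-almost every point, and it carries $\pi_0$ to $\pi_s$.

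\begin{lemma}
\label{lem:flow}
Let $(\pi,m)$ be a smooth $L_1$-balanced pair. There is a Borel map $z:\R^k\to K$ such that, if $x$ has law $\nu*\pi$, then $w=x-z(x)$ has law $\pi$ and
\[
\E[\bar c(w)+\eps^{-2}\sigma(z(x))]\le\cost(\pi,m),\qquad\E\,\omega(x,z(x))\le C[m]_1.
\]
\end{lemma}
\begin{proof}
Identify the measures with their densities. Let $\pi_s=(1-s)\nu*\pi+s\pi$, which is smooth and positive, and let $F_s=-\sum_eg_em_e/\pi_s$. The balance equation is exactly the continuity equation above. Let $x(s)$ be the flow started at $x$, and put
\[
z(x)=x-x(1)=\sum_eg_e\int_0^1\frac{m_e}{\pi_s}(x(s))\dd s,
\]
with $z=0$ on the null set where the flow is undefined. Since $x(s)$ has law $\pi_s$, the coefficient of $g_e$ has mean $\|m_e\|$, which gives the first bound.

For the same reason, $\E\int_0^1\ell(x(s))|x'(s)|\dd s\le C[m]_1$. Let $p$ be the endpoint of the path which has the larger norm, so that $|z|\le2|p|$. On the arc of length $|z|/4$ adjacent to $p$, we have $\ell\ge\ell(p)/2$. The integral along the path is therefore at least $\omega(x,z)/16$.
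\end{proof}

\subsection{Steering}

The workload can be moved from any point to any other by waiting until the difference lies in $K$. This is a variant of the stabilising policy in \cite[Section 5]{NB4}. Let $Y$ be the random walk with steps of law $\nu$ when $L=L_1$, taken constant between integer times. When $L=L_0$, let $Y$ be the Brownian motion with drift $\eps b$ and covariance $\Sigma$.

\begin{lemma}
\label{lem:steer}
Let $L\in\{L_0,L_1\}$.
\begin{enumerate}
\item For all $x,x'\in\R^k$, the process $x+Y$ can be brought exactly to $x'$ at a stopping time $\tau\ge\eps^{-2}$, by subtracting elements of $K$ at integer times. The controlled path $w$ satisfies
\[
\eps^2\,\E\int_0^\tau\ell(w_t)\dd t+\eps\,\E\sum_{\text{jumps}}\omega\le C\big(\ell(x)^2+\ell(x')^2\big).
\]
\item Every signed measure $\xi$ of total mass zero with $[\xi]_2<\infty$ can be written as $\xi=L\eta+\partial n$, where $\eta$ and the $n_e$ are non-negative and $\eps^2[\eta]_1+\eps[n]_1\le C[\xi]_2$.
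\item $\Gamma\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
At integer times, write $Y_t=\eps b't+\tilde Y_t$, where $\tilde Y$ is centred and $\E|\tilde Y_t|^2\le Ct$. For small $\eps$, the ball of centre $b'$ and radius $1/(2M)$ lies in $K$.

We proceed in stages, each using fresh increments of $Y$. A stage which starts at $x'+d$ lasts $t=\lceil R\eps^{-2}\ell(d)\rceil$, where $R\ge4M$ is a constant. Then $|d|\le\eps t/(4M)$, so that $d+\eps b't\in K$. If $|\tilde Y_t|\le\eps t/(4M)$, then $d+Y_t\in K$ as well, and we jump to $x'$ and stop. Otherwise we subtract $d+\eps b't$ and start a new stage at $x'+\tilde Y_t$. By Chebyshev's inequality, we can fix $R$ so that the second case has probability at most $1/2$.

We have $\E\,\ell(\tilde Y_t)^2\le C_1\ell(d)$ for a constant $C_1$. Let $s_j$ be the expectation of $\ell(d)^2$ at stage $j\ge0$, counted as zero if that stage does not occur. Since $C_1\ell\le(\ell^2+C_1^2)/2$, we get $s_{j+1}\le(s_j+C_1^22^{-j})/2$, and so $\sum_js_j\le C\ell(x-x')^2$.

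Given $d$, the value of $\ell$ at each time of the stage, and after its jump, has $L^2$ norm at most $C(\ell(d)+\ell(x'))$. The jump itself has $L^2$ norm at most $C\ell(d)/\eps$. The stage thus contributes at most $C(\ell(d)^2+\ell(x')^2)$ to the quantity in item 1. There are at most two stages on average, which proves item 1.

The expected occupation measure $\eta$ before $\tau$, and the expected sum $n$ of the jump measures \eqref{eq:jump}, satisfy $\delta_{x'}-\delta_x=L\eta+\partial n$. Item 2 follows by integration, because
\[
\xi=\int(\delta_x-\delta_0)\,\xi^+(\mathrm dx)+\int(\delta_0-\delta_x)\,\xi^-(\mathrm dx).
\]
Finally, take $L=L_0$ and $x=x'=0$, and divide $(\eta,n)$ by $\|\eta\|\ge\eps^{-2}$. This gives a balanced pair of cost at most $C/\eps$, and item 3 follows from \eqref{eq:scaling}.
\end{proof}

\section{Changing the arrival law}
\label{sec:kernel}

\subsection{An identity between the two generators}

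Suppose that there were probability measures $\alpha$ and $\rho$ with $L_1\alpha=L_0\rho$. Convolving $L_1\pi+\partial m=0$ with $\alpha$ would then show that $(\pi*\rho,m*\alpha)$ is $L_0$-balanced. Thus every control of the walk would give a control of the Brownian motion, whose state is displaced by an independent vector of law $\rho$.

We construct such measures up to a small extra control term. We first integrate along the heat semigroup, as in the generator approach to normal approximation \cite{Gotze}. This produces a signed measure, which we make positive by means of a geometric series. The size of the displacement is measured by
\[
h(x)=\min(|x|,\eps|x|^2).
\]
We shall use the elementary bounds
\begin{equation}
\label{eq:h}
h(x_1+\dots+x_j)\le j^2\sum_{i=1}^jh(x_i),\qquad\ell\le2+\eps h,\qquad|x|\le\eps^{-1/2}(1+h(x)).
\end{equation}
Let $p_t$ be the Gaussian density with mean $\eps bt$ and covariance $\Sigma t$, so that $\frac{\dd}{\dd t}p_t=L_0p_t$.

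\begin{lemma}
\label{lem:kernel}
Let $(L,L')$ be either $(L_1,L_0)$ or $(L_0,L_1)$. There are non-negative measures $\alpha$, $\rho$ and $n=(n_e)$ such that
\begin{equation}
\label{eq:intertwine}
L\alpha=L'\rho+\partial n.
\end{equation}
Each is the convolution of a finite non-negative measure with $p_1$, the measure $\rho$ is a centred probability measure, and
\[
\|\alpha\|\le1,\qquad[\alpha]_1\le C,\qquad[n]_1\le C\eps^2,\qquad\int h\dd\rho\le C.
\]
Moreover, $8\rho$ dominates a translate of $p_{t_1}$, for a constant $t_1$.
\end{lemma}
\begin{proof}
Put $D=L_1-L_0$ and $T=\eps^{-2}$. Let $\nu_t$ be the restriction of $\nu$ to $\{|x|>\sqrt t\}$, so that $\|\nu_t\|\le Ct^{-3/2}$.

\emph{Step 1: a pointwise bound.} We claim that
\begin{equation}
\label{eq:Dp}
|Dp_t|\le C_2t^{-3/2}p_{2t}+\nu_t*p_t\qquad\text{for }1\le t\le T,
\end{equation}
for a constant $C_2$. In this range $|\eps bt|\le M\sqrt t$, and hence
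\[
|\nabla^jp_t(x-x')|\le Ct^{-j/2}p_{2t}(x)\qquad\text{for }0\le j\le3\text{ and }|x'|\le\sqrt t.
\]
Replacing $\eps b$ by $\E X$ and $\Sigma$ by $\E XX^\top$ in $L_0$ changes $Dp_t$ by at most $C(\eps^2t^{-1/2}+\eps t^{-1})p_{2t}$, which is at most $Ct^{-3/2}p_{2t}$. After this replacement, $Dp_t(x)$ becomes the expectation of
\[
p_t(x-X)-p_t(x)+X\cdot\nabla p_t(x)-\tfrac12X^\top\nabla^2p_t(x)X.
\]
If $|X|\le\sqrt t$, Taylor's formula bounds this expression in absolute value by $C|X|^3t^{-3/2}p_{2t}(x)$. If $|X|>\sqrt t$, each of the last three terms satisfies that bound, and the first term contributes $\nu_t*p_t$. This proves \eqref{eq:Dp}.

\emph{Step 2: a signed identity.} For a constant $t_0\ge1$, let $\xi=\int_{t_0}^TDp_t\dd t$. This measure has total mass zero, and $L_0\xi=Dp_T-Dp_{t_0}$. Therefore
\begin{equation}
\label{eq:signed}
L_1p_{t_0}=L_0(p_{t_0}-\xi)+Dp_T.
\end{equation}
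By \eqref{eq:Dp}, we have $|\xi|\le p_{t_0}*\kappa$, where
\[
\kappa=\int_{t_0}^T\big(C_2t^{-3/2}p_{2t-t_0}+\nu_t*p_{t-t_0}\big)\dd t.
\]
Since $\|\kappa\|\le Ct_0^{-1/2}$, we can fix $t_0$ so that $\|\kappa\|\le1/4$, and take $\eps$ small enough that $T\ge t_0$. For $t\le2T$ we have $\int h\,p_t\le C\eps t$, so \eqref{eq:h} gives
\begin{equation}
\label{eq:hkappa}
\int h\dd\kappa\le C\int_1^T\Big(\eps t^{-1/2}+\E\big[|X|;|X|>\sqrt t\,\big]\Big)\dd t\le C\big(\eps\sqrt T+\E|X|^3\big)\le C.
\end{equation}

\emph{Step 3: positivity.} The probability measure
\[
\chi=(1-2\|\kappa\|)\sum_{j\ge0}(2\kappa)^{*j}
\]
satisfies $\chi\ge\delta_0/2$ and $\kappa*\chi\le\chi/2$. Put $\alpha_1=\chi*p_{t_0}$ and $\alpha_0=\alpha_1-\chi*\xi$. Then $|\chi*\xi|\le\alpha_1/2$. Hence $\alpha_0$ and $\alpha_1$ are probability measures, and both lie between $p_{t_0}/4$ and $3\alpha_1/2$. Convolving \eqref{eq:signed} with $\chi$ gives
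\begin{equation}
\label{eq:almost}
L_1\alpha_1=L_0\alpha_0+\chi*Dp_T.
\end{equation}
By \eqref{eq:h} and \eqref{eq:hkappa}, $\int h\dd(2\kappa)^{*j}\le Cj^32^{-j}$. Thus the integrals of $h$ and of $\ell$ against $\chi$, $\alpha_0$ and $\alpha_1$ are at most $C$.

\emph{Step 4: the remainder.} On $\{|x|>1/\eps\}$ we have $\ell(x)^2\le4\eps^3|x|^3$, so \eqref{eq:Dp} yields $[Dp_T]_2\le C\eps^3$. Write $(L,L')=(L_i,L_{1-i})$. Then \eqref{eq:almost} reads $L\alpha_i=L'\alpha_{1-i}\pm\chi*Dp_T$. By Lemma \ref{lem:steer}, $\pm Dp_T=L'\eta+\partial n'$ with non-negative measures satisfying $[\eta]_1\le C\eps$ and $[n']_1\le C\eps^2$. Therefore
\[
L\alpha_i=L'(\alpha_{1-i}+\chi*\eta)+\partial(\chi*n').
\]
Divide this identity by $1+\|\eta\|\le2$ and convolve it with $p_1$. We obtain measures $\alpha$, $\rho$ and $n$ which satisfy \eqref{eq:intertwine}. Since $\int h\dd\eta\le[\eta]_1/\eps\le C$, they have all the required properties, with $t_1=t_0+1$, except that $\rho$ may not be centred.

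By \eqref{eq:h}, the mean $\bar x$ of $\rho$ satisfies $|\bar x|\le C\eps^{-1/2}$, so $h(\bar x)\le C$ and $\ell(\bar x)\le C$. Translating the three measures by $-\bar x$ completes the proof.
\end{proof}

\subsection{Comparison of costs}

A Lipschitz estimate on $\bar c$ would now lose a logarithm, because the first moment of $\kappa$ has order $\log(1/\eps)$. We avoid this loss by showing that a cheaply controlled Brownian motion spends little time near the kinks of $\bar c$.

\begin{lemma}
\label{lem:compare}
Let $(L,L')$ be as in Lemma \ref{lem:kernel}, and let $(\pi,m)$ be $L$-balanced with $\cost(\pi,m)\le B/\eps$. There is a smooth $L'$-balanced pair $(\pi',m')$ such that
\[
\cost(\pi',m')\le\cost(\pi,m)+C,\qquad[m']_1\le C([m]_1+\eps^2),
\]
where $C$ may also depend on $B$.
\end{lemma}
\begin{proof}
The bound on the cost gives $[\pi]_1\le C$ and $\|m\|\le C\eps$. Put
\[
\pi'=\pi*\rho,\qquad m'=m*\alpha+\pi*n.
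\]
By \eqref{eq:intertwine}, $L'\pi'+\partial m'=\alpha*(L\pi+\partial m)=0$. The pair is smooth, and the bound on $[m']_1$ is immediate. Also $\|m'_e\|\le\|m_e\|+C\eps^2$, so the control part of the cost increases by at most $C$, and $\|m'\|\le C\eps$.

For the storage part, let $f$ be the convolution of $\bar c$ with the standard Gaussian density. It is smooth and convex, its first and second derivatives are bounded, and $|f-\bar c|\le C$. Put $\hat\pi=\pi*p_{t_1}$ and $\Phi(x)=\int f(w+x)\,\hat\pi(\mathrm dw)$. Then $\Phi$ is convex, $|\nabla\Phi|\le C$, and
\begin{equation}
\label{eq:Phi}
\Big|\Phi(x)-\int\bar c(w+x)\,\pi(\mathrm dw)\Big|\le C\qquad\text{for all }x.
\end{equation}

There is an $L_0$-balanced pair $(\pi^\circ,m^\circ)$ with $\hat\pi\le8\pi^\circ$ and $\|m^\circ\|\le C\eps$. Indeed, if $L=L_0$ we convolve $(\pi,m)$ with $p_{t_1}$, and if $L'=L_0$ we take a translate of $(\pi',m')$. Testing its balance equation against $f(\cdot+x)$, and using $\nabla^2f\ge0$, we get
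\[
\tr(\Sigma\nabla^2\Phi(x))\le8\int\tr(\Sigma\nabla^2f(w+x))\,\pi^\circ(\mathrm dw)\le C(\eps+\|m^\circ\|)\le C\eps.
\]
Since the eigenvalues of $\Sigma$ are at least $1/M$, the non-negative matrix $\nabla^2\Phi$ has norm at most $C\eps$. Together with the bound on the gradient, this gives
\[
\Phi(x)\le\Phi(0)+x\cdot\nabla\Phi(0)+Ch(x).
\]
Integrate against the centred measure $\rho$ and use \eqref{eq:Phi}. The result is $\int\bar c\dd\pi'\le\int\bar c\dd\pi+C$.
\end{proof}

\section{Lower bound}
\label{sec:lower}

Every admissible policy has a sequence of horizons $T\to\infty$ along which $\E|Z(T)|$ is bounded. The next lemma therefore bounds $J^*$ from below.

\begin{lemma}
\label{lem:lower}
For every admissible policy, along every such sequence of horizons,
\[
\liminf J_T\ge-\eps^{-2}y\cdot\bar\mu+\eps^{-1}\Gamma-C.
\]
\end{lemma}
\begin{proof}
The sequence $z_t=\Pi G(N(t)-N(t-1))$ is a workload control, with $w_t=\Pi(Z(t)-Z(0))$. We have $\sum_{t\le T}\sigma(z_t)\le a\cdot N(T)$ and, by Lemma \ref{lem:lp},
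\[
c\cdot Z(t)\ge\bar c(\Pi Z(t))\ge\bar c(w_t)-C.
\]
Let $\beta$ be the lower limit of the average costs of this control. By \eqref{eq:reduced}, $\liminf J_T+\eps^{-2}y\cdot\bar\mu\ge\beta-C$ along the given sequence.

If $\beta\ge\Gamma/\eps$, we are done. Otherwise $\beta\le C/\eps$ by Lemma \ref{lem:steer}. Lemma \ref{lem:limit} then gives an $L_1$-balanced pair of cost at most $\beta$, and Lemma \ref{lem:compare} gives an $L_0$-balanced pair of cost at most $\beta+C$. By \eqref{eq:scaling}, $\Gamma/\eps\le\beta+C$.
\end{proof}

\section{Upper bound}
\label{sec:upper}

A workload control ignores the availability of individual classes and the integrality of matchings. We first show that both can be restored at bounded cost when the control moves slowly. We then show how to slow a control down, and finally find a nearly optimal control for which this is cheap.

\subsection{From workload controls to matchings}

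As in the virtual system of Nazari and Stolyar \cite{NS}, matchings are first planned, and then carried out when the items are available. We use Kingman's bound \cite{Kingman}: a centred real random walk $(R_j)$ with step variance $s^2$ satisfies $\E\sup_{j\ge0}(R_j-\theta j)\le s^2/(2\theta)$ for all $\theta>0$.

\begin{lemma}
\label{lem:lift}
There is a constant $\delta\in(0,1]$ with the following property. Let $(d_t)$ be a workload control with $|d_t|\le\delta$, and let $W_t=\sum_{s\le t}(X_s-d_s)$. There is a policy, with $N(t)$ integrable, such that for all $t$,
\[
\E|Z(t)-\zeta(W_t)|\le C,\qquad a\cdot N(t)\le\sum_{s\le t}\sigma(d_s).
\]
\end{lemma}
\begin{proof}
Let $G^0$ and $G^1$ be the submatrices with columns in $E_0$ and $E_1$. Since $\mu^0\ne0$, there is a linear map $P:\R^V\to\R^{E_0}$ such that $G^0P$ is the identity on $\ker\Pi$ and $P\mu^0=(\lambda_e)_{e\in E_0}$. Define $\psi(t)=(\psi^0(t),\psi^1(t))\in\R^{E_0}\times\R^{E_1}$ by
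\[
\psi^1(t)=\sum_{s\le t}u(d_s),\qquad\psi^0(t)=P\big(S(t)-G^1\psi^1(t)-\zeta(W_t)\big).
\]
The argument of $P$ lies in $\ker\Pi$. Hence $S(t)-G\psi(t)=\zeta(W_t)$, and $\psi(0)=0$.

The plan $\psi^0$ need not be monotone. Let $\tilde S(t)=S(t)-t\bar\mu$. Since $\zeta$ and $u$ are Lipschitz, we have, for $e\in E_0$ and $s\le t$,
\[
\psi_e(s)-\psi_e(t)\le C|\tilde S(t)-\tilde S(s)|-\big(\lambda_e-C(\eps+\delta)\big)(t-s),
\]
with $C$ independent of $\delta$. Fix $\delta$, and take $\eps$ small, so that the last bracket is at least $\lambda_e/2$ for all $e\in E_0$. Let $\hat\psi_e(t)=\max_{s\le t}\psi_e(s)$, which equals $\psi_e(t)$ for $e\in E_1$. Kingman's bound, applied to the coordinates of $\pm\tilde S$ in reversed time, gives
\[
\E|\hat\psi(t)-\psi(t)|\le C.
\]

Next, put $\varphi(0)=0$, and let $\varphi(t)$ be the point nearest to $\hat\psi(t)$ in
\[
\{\varphi\in\R^E\mid\varphi(t-1)\le\varphi\le\hat\psi(t),\ G\varphi\le S(t)\}.
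\]
This polyhedron contains $\varphi(t-1)$. The point $\hat\psi(t)$ can violate only the last group of constraints, and $G\hat\psi(t)-S(t)\le G(\hat\psi(t)-\psi(t))$. Hoffman's bound therefore gives $|\varphi(t)-\psi(t)|\le C|\hat\psi(t)-\psi(t)|$.

Finally, let $N_e(t)=\lfloor\varphi_e(t)\rfloor$. To order the matchings of period $t$, move a point $\varphi$ along the segment from $\varphi(t-1)$ to $\varphi(t)$, and make a type-$e$ matching whenever $\varphi_e$ reaches a new integer. The current counts $N'$ always satisfy $0\le\varphi_e-N'_e\le1$, however ties are broken. So the buffer
\[
Z(0)+(S(t)-G\varphi)+G(\varphi-N')
\]
is non-negative by \eqref{eq:stock}. The conclusions follow from $Z(t)-\zeta(W_t)=Z(0)+G(\psi(t)-N(t))$ and $0\le N(t)\le\hat\psi(t)$.
\end{proof}

\subsection{Slowing a control down}

We keep the displacements which have not yet been made in a vector-valued queue, and serve it at speed $\delta$. Opposite displacements cancel in this queue, which matters when $K$ contains a line.

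\begin{lemma}
\label{lem:slow}
There is a constant $C_3$ with the following property. For a workload control $(z_t)$, let
\[
\Theta_t=\bar c(w_t)+\eps^{-2}\sigma(z_t)+C_3\big(\ell(w_t)+\eps^{-1}\omega(x_t,z_t)\big).
\]
There is a workload control $(d_t)$ with $|d_t|\le\delta$, whose states $W_t$ satisfy
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[\bar c(W_t)+\eps^{-2}\sigma(d_t)]\le\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\,\Theta_t.
\]
\end{lemma}
\begin{proof}
We may assume that every $\Theta_t$ is integrable. Starting from $q_0=0$, put
\[
\tilde q_t=q_{t-1}+z_t,\qquad d_t=\min(1,\delta/|\tilde q_t|)\,\tilde q_t,\qquad q_t=\tilde q_t-d_t.
\]
These vectors lie in $K$, and $W_t=w_t+q_t$. As $d_t$ and $q_t$ are non-negative multiples of $\tilde q_t$, we have $\sigma(d_t)+\sigma(q_t)\le\sigma(q_{t-1})+\sigma(z_t)$. Hence $\sum_{t\le T}\sigma(d_t)\le\sum_{t\le T}\sigma(z_t)$. Also $\bar c(W_t)\le\bar c(w_t)+C|q_t|$, so it remains to bound $q_t$.

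Since $d_t\cdot q_t=\delta|q_t|$, expanding $|W_t+d_t|^2=|W_{t-1}+X_t|^2$ gives
\begin{equation}
\label{eq:square}
\E|W_t|^2-\E|W_{t-1}|^2\le\E\big[C\ell(W_{t-1})+2|d_t||w_t|-2\delta|q_t|-|d_t|^2\big].
\end{equation}
To cancel the term $|d_t||w_t|$, let $\langle w\rangle=(\eps^{-2}+|w|^2)^{1/2}$ and
\[
Q(w,q)=\min\big(|q|\langle w\rangle,\,2\langle w\rangle^2\big).
\]
We follow $Q$ through the three events of a period.
\begin{itemize}
\item \emph{Arrival.} The function $\langle\cdot\rangle$ is $1$-Lipschitz, and its Hessian has norm at most $\eps$. Thus $\E\langle w+X\rangle\le\langle w\rangle+C\eps$. Also $\E\langle w+X\rangle^2\le\langle w\rangle^2+C\ell(w)$. Using whichever term attains the minimum before the arrival, and noting that $\eps|q|\le2\ell(w)$ if it is the first, we get
\[
\E\,Q(x_t,q_{t-1})\le\E[Q(w_{t-1},q_{t-1})+C\ell(w_{t-1})].
\]
\item \emph{Request.} When $(x_t,q_{t-1})$ becomes $(w_t,\tilde q_t)$, the factor $\langle w\rangle$ changes by at most $|z_t|$, and the factor $\min(|q|,2\langle w\rangle)$ by at most $2|z_t|$. Hence
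\[
Q(w_t,\tilde q_t)\le Q(x_t,q_{t-1})+2\eps^{-1}\omega(x_t,z_t).
\]
\item \emph{Service.} If $|\tilde q_t|\le2\langle w_t\rangle$, then $Q$ decreases by $|d_t|\langle w_t\rangle$. Otherwise $Q$ does not increase, and $|w_t|\le|\tilde q_t|/2$. Since $|d_t||\tilde q_t|=\delta|q_t|+|d_t|^2$, in both cases
\[
Q(w_t,q_t)\le Q(w_t,\tilde q_t)-|d_t||w_t|+\tfrac12(\delta|q_t|+|d_t|^2).
\]
\end{itemize}
Let $\Psi_t=|W_t|^2+2Q(w_t,q_t)$. It is non-negative, and integrable by induction. Combining these three estimates with \eqref{eq:square} gives
\[
\E\Psi_t-\E\Psi_{t-1}\le\E\big[C\ell(w_{t-1})+4\eps^{-1}\omega(x_t,z_t)+C\eps|q_{t-1}|-\delta|q_t|\big].
\]
Take $\eps$ small enough that $C\eps\le\delta/2$, and sum over $t\le T$. Then
\[
\frac\delta2\sum_{t=1}^T\E|q_t|\le C+C\sum_{t=1}^T\E\big[\ell(w_t)+\eps^{-1}\omega(x_t,z_t)\big],
\]
which proves the lemma for a suitable $C_3$.
\end{proof}

\subsection{A nearly optimal pair with little control far from the origin}

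In view of Lemma \ref{lem:slow}, we need a control for which $\omega$ has mean $O(\eps)$. We obtain it by dynamic programming with Gaussian steps, for which all moments are finite, and then transfer it to the given law.

\begin{lemma}
\label{lem:regular}
There is a smooth $L_1$-balanced pair with $\cost(\pi,m)\le\Gamma/\eps+C$ and $[m]_1\le C\eps$.
\end{lemma}
\begin{proof}
It is enough to find a pair with these two bounds when the steps have density $p_1$. Indeed, one application of Lemma \ref{lem:compare} carries it to $L_0$, and a second carries it to the given law. So let $X$ have density $p_1$ for the rest of the proof.

\emph{Step 1: the optimality equation.} We use the vanishing discount method (see \cite{HL}). For $\gamma\in(0,1)$, let $U_\gamma(x)$ be the least expected $\gamma$-discounted cost when the initial state, before control, is $x$. This function is finite. It is convex, since the dynamics are linear and the costs are convex. It satisfies Bellman's equation
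\[
U_\gamma(x)=\min_{z\in K}\big\{\eps^{-2}\sigma(z)+\bar c(x-z)+\gamma\,\E\,U_\gamma(x-z+X)\big\}.
\]
Let $i_\gamma=\inf U_\gamma$. By \eqref{eq:scaling} and Lemmas \ref{lem:compare} and \ref{lem:flow}, some stationary control has mean cost at most $\Gamma/\eps+C$ per period. Therefore
\[
0\le(1-\gamma)i_\gamma\le\Gamma/\eps+C\le C/\eps.
\]

Take $x$ with $U_\gamma(x)\le i_\gamma+1$, and let $w$ be the state reached by an optimal jump from $x$. Bellman's equation gives $U_\gamma(w)\le i_\gamma+1$ and $\bar c(w)\le(1-\gamma)i_\gamma+1$. In particular $\ell(w)\le C$.

From an arbitrary state $x$, we may subtract the projection of $x$ onto $K$, which has norm at most $|x|$. This leaves a state of norm $\Delta(x)=\operatorname{dist}(x,K)$, from which we steer to $w$ by Lemma \ref{lem:steer}. Hence
\[
0\le U_\gamma(x)-i_\gamma\le C\eps^{-3}\Lambda(x),\qquad\text{where }\Lambda(x)=1+\eps|x|+\eps^2\Delta(x)^2.
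\]
Along a sequence $\gamma\to1$, the convex functions $U_\gamma-i_\gamma$ therefore converge locally uniformly to a convex function $U$, with $0\le U\le C\eps^{-3}\Lambda$, and $(1-\gamma)i_\gamma$ converges to some $\beta\le\Gamma/\eps+C$. For fixed $x$, the minimisers in Bellman's equation stay bounded, because $\sigma(z)\ge|z|/C$. Passing to the limit,
\begin{equation}
\label{eq:acoe}
\beta+U(x)=\min_{z\in K}\big\{\eps^{-2}\sigma(z)+\bar c(x-z)+\E\,U(x-z+X)\big\}.
\end{equation}
Use a Borel minimiser in \eqref{eq:acoe} as a feedback. Since $U\ge0$, its expected cost over $t$ periods from $x$ is at most $U(x)+t\beta$.

\emph{Step 2: growth of $U$.} Number these periods $0,\ldots,t-1$, so that $w_s=x+Y_s-\sum_{i\le s}z_i$. We have $\E|Y_s|\le C_4(\eps s+1/\eps)$ for a constant $C_4$.

First take $t=\lceil\eps^{-2}\rceil$. For $s<t$, we have $\E|w_s|+\sum_{i<t}\E|z_i|\ge|x|-C/\eps$. Summing over $s$ and using Lemma \ref{lem:lp}, we find
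\[
U(x)\ge\eps^{-2}|x|/C-C\eps^{-3}.
\]
Next take $t=\lceil\Delta(x)/(2C_4\eps)\rceil$. Subtracting an element of $K$ cannot decrease $\Delta$, so $\E|w_s|\ge\Delta(x)/2-C_4/\eps$ for $s<t$. Hence $U(x)\ge t(\Delta(x)/C-C/\eps)$. As $U\ge0$, this implies
\[
U(x)\ge\Delta(x)^2/(C\eps)-C\eps^{-3}.
\]
Consequently, the convex function $H=1+\eps^3U$ satisfies $\Lambda/C\le H\le C\Lambda$.

The function $\sqrt\Lambda$ is $C\eps$-Lipschitz, so $H\le C\Lambda(x)$ on the ball of centre $x$ and radius $\sqrt{\Lambda(x)}/\eps$. By convexity, the subgradients of $H$ at $x$ have norm at most $C\eps\sqrt{H(x)}$. Thus $\sqrt H$ is $C\eps$-Lipschitz. Since $H\ge1$ and $X$ is Gaussian,
\begin{equation}
\label{eq:var}
\Var H(w+X)\le C_5\eps^2H(w)
\end{equation}
for a constant $C_5$.

\emph{Step 3: the bound on $\omega$.} Let $z$ be a minimiser at $x$, and $w=x-z$. By \eqref{eq:acoe} and the subadditivity of $\sigma$,
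\[
U(x)\le\eps^{-2}\sigma(z)+U(w),\qquad\beta+U(w)\le\bar c(w)+\E\,U(w+X).
\]
The sum of these two inequalities is an equality, so both are equalities. The first gives
\begin{equation}
\label{eq:down}
H(x)^2-H(w)^2=\eps\sigma(z)(H(x)+H(w))\ge\eps\,\omega(x,z)/C.
\end{equation}
The second, together with \eqref{eq:var}, gives
\[
\E H(w+X)^2-H(w)^2\le C_5\eps^2H(w)-\eps^3(\bar c(w)-\beta)\big(H(w)+\E H(w+X)\big).
\]
The right-hand side is non-positive if $\eps(\bar c(w)-\beta)\ge C_5$. Otherwise $\ell(w)\le C$, and the right-hand side is at most $C\eps^2$.

So under the feedback, each arrival increases $H^2$ by at most $C\eps^2$ on average, and each jump decreases it as in \eqref{eq:down}. Since $H^2\ge0$, summing over time from $w_0=0$ gives
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\,\omega(x_t,z_t)\le C\eps.
\]
The average cost of the feedback is at most $\beta$, and Lemma \ref{lem:limit} provides the required pair.
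\end{proof}

\subsection{The main result}

The three preceding lemmata, together with the lower bound, give the following.

\begin{theorem}
\label{thm:main}
Let $G\in\R^{V\times E}$, $c\in\R^V_{>0}$ and $r\in\R^E$, and let $Z(0)$ satisfy \eqref{eq:stock}. Let $(\lambda,y)$ be a strictly complementary solution of \eqref{eq:fluid} for some $\mu^0\ne0$, with workload dimension $k\ge1$. For every $M\ge1$, there are constants $C$ and $\eps_0>0$ such that
\[
\Big|J^*+\frac{y\cdot\bar\mu}{\eps^2}-\frac{\Gamma(b,\Sigma)}{\eps}\Big|\le C
\]
for all $\eps\le\eps_0$ and all $(\mu,b,\Sigma)$ satisfying Assumption \ref{ass}.
\end{theorem}
\begin{proof}
The lower bound is Lemma \ref{lem:lower}.

For the upper bound, apply Lemma \ref{lem:flow} to the pair of Lemma \ref{lem:regular}. The resulting feedback makes $(w_t)$ a Markov chain with invariant law $\pi$. Since $[\pi]_1\le C$ and $[m]_1\le C\eps$, the stationary mean of the quantity $\Theta_t$ in Lemma \ref{lem:slow} is at most $\Gamma/\eps+C$.

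We now use Hopf's ergodic theorem \cite{Hopf}. It states that, for a Markov kernel with an invariant probability measure, the Ces\`aro averages of the iterates of an integrable function converge almost everywhere, to a function with the same integral. Hence there is a point $w^*$ such that
\[
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\E[\Theta_t\mid w_0=w^*]\le\Gamma/\eps+C.
\]
Steer from $0$ to $w^*$ by Lemma \ref{lem:steer}, and use the feedback thereafter. The steering phase adds a finite amount to $\E\sum_t\Theta_t$, and $\Theta_t\ge0$. The upper limit of the averages thus satisfies the same bound for this control, started at $0$.

Lemma \ref{lem:slow} gives a control $(d_t)$ with $|d_t|\le\delta$ and average cost at most $\Gamma/\eps+C$. Lemma \ref{lem:lift} turns it into an admissible policy with
\[
\limsup_{T\to\infty}\frac1T\,\E\Big[\sum_{t=1}^Tc\cdot Z(t)+\eps^{-2}a\cdot N(T)\Big]\le\Gamma/\eps+C.
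\]
For fixed $\eps$, the sequence $\E|W_t|$ has bounded increments and bounded Ces\`aro averages, so $\E|W_T|=O(\sqrt T)$. Thus $\E|Z(T)|=o(T)$, and \eqref{eq:reduced} completes the proof.
\end{proof}

\begin{remark}
Under Assumption \ref{ass}, two arrival laws with the same rates and the same workload covariance have optimal values within $2C$ of each other. Neither law needs a density or a non-lattice condition.
\end{remark}

\section{Consequences and sharpness}
\label{sec:conseq}

\subsection{Storage cost and profit}

When $r=0$, the set $E_0$ consists of the hyperedges in the smallest face of the cone $G\R^E_{\ge0}$ which contains $\mu^0$, and $k$ is the codimension of that face in $\operatorname{Im}G$. Let $\Gamma_0(b,\Sigma)$ be the infimum of $\int\bar c\dd\pi$ over the solutions of \eqref{eq:bar}.

\begin{corollary}
\label{cor:storage}
Under the hypotheses of Theorem \ref{thm:main} with $r=0$, we have $\Gamma_0>0$, and the optimal average storage cost satisfies
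\[
|J^*-\Gamma_0(b,\Sigma)/\eps|\le C.
\]
\end{corollary}
\begin{proof}
Here $y=\Pi y$ and $a_e=y\cdot g_e$. Taking a linear function in \eqref{eq:bar} gives $\sum_ea_e\|m_e\|=y\cdot b$ for every solution, so that $\Gamma=\Gamma_0+y\cdot b$. Since $|y\cdot\bar\mu-\eps\,y\cdot b|\le C\eps^2$, the estimate follows.

If $\int\bar c\dd\pi$ could tend to zero with $\|m\|$ bounded, a vague limit would satisfy \eqref{eq:bar} with $\pi=\delta_0$. This is impossible, as the left-hand side would be a distribution of order two, whilst the right-hand side has order at most one.
\end{proof}

\begin{corollary}
\label{cor:profit}
Assume \eqref{eq:stock}. Let $\mu$ be a fixed arrival law, carried by $\operatorname{Im}G$ and with finite third moment, whose mean $\mu^0\ne0$ lies in the relative interior of $G\R^E_{\ge0}$. Suppose that \eqref{eq:fluid} is bounded, that $k\ge1$, and that $\Sigma=\Cov X$ is non-singular. Then $\Gamma(0,\Sigma)>0$, and with $n$ batches per unit of time, the optimal long-run profit per unit of time is
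\[
n\,r\cdot\lambda-\Gamma(0,\Sigma)\sqrt n+O(1)\qquad\text{as }n\to\infty.
\]
\end{corollary}
\begin{proof}
The point $\Pi\mu^0=0$ is interior to $K$, so $K=\R^k$. Apply Theorem \ref{thm:main} with $b=0$ and $\eps=n^{-1/2}$, noting that $y\cdot\mu^0=r\cdot\lambda$. Positivity follows as in Corollary \ref{cor:storage}.
\end{proof}

\begin{remark}
\label{rem:one}
Suppose that $r=0$ and $k=1$, with $K=\R_{\ge0}$ and $\bar c(w)=c_+w^++c_-w^-$. Integrating \eqref{eq:bar} shows that its solutions $\pi$ are the laws of $\vartheta-\mathcal E$, where $\mathcal E$ is exponential with mean $\Sigma/(2b)$ and the threshold $\vartheta$ is independent of $\mathcal E$. Minimising over $\vartheta$ gives
\[
\Gamma_0=\frac{\Sigma}{2b}\,c_+\log\Big(1+\frac{c_-}{c_+}\Big).
\]
Up to the orientation of the workload, this is the single-bottleneck formula of \cite{BM,NBM}. It is unchanged if the workload coordinate is rescaled.
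\end{remark}

\subsection{Sharpness}

\begin{proposition}
Under the hypotheses of Theorem \ref{thm:main}, no formula which depends on $\mu$ only through its mean and covariance approximates $J^*$ with error $o(1)$ in general. Moreover, the theorem becomes false if the bound on $\E|A_1|^3$ is replaced by a bound on $\E|A_1|^q$, for any $q\in[2,3)$.
\end{proposition}
\begin{proof}
Take two classes with unit storage costs, the hyperedges $(1,1)$ and $(1,0)$, no rewards and an empty initial buffer. Let one item arrive per period, of class $1$ with probability $(1+\eps)/2$. In the coordinate $w=Z_1-Z_2$, we have $b=\Sigma=1$ and $\bar c(w)=|w|$. By Remark \ref{rem:one},
\[
J^*=\frac{\log2}{2\eps}+O(1).
\]

For the first claim, add a third class with unit cost, independent arrivals and its own hyperedge of weight $2$. Let its batch size be either $0,2,4$ with probabilities $\frac18,\frac34,\frac18$, or $1,3$ with equal probabilities. Both laws have mean $2$ and variance $1$. The first adds nothing to the optimal cost. The second forces an item to remain at every odd time, and adds exactly $1/2$.

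For the second claim, return to two classes and choose $\theta\in(0,1)$ with $(1+\theta)(q-1)\le2$. Let $j=\lceil\eps^{-1-\theta}\rceil$. Independently in each period, add $j$ items of class $1$ with probability $\eps^2/j$. The moment of order $q$ stays bounded, the mean changes by $\eps^2$, and the workload variance becomes $1+(1+o(1))\eps^{1-\theta}$. Taking this variance as $\Sigma$, the theorem would predict that $J^*$ increases by a quantity of order $\eps^{-\theta}$. However, the extra items can be removed on arrival by the hyperedge $(1,0)$, so $J^*$ does not increase at all.
\end{proof}

\section{Continuous-time matchings}
\label{sec:cont}

As in \cite[Section 8]{NB2}, let $S$ now be a multivariate subordinator. A policy is a right-continuous non-decreasing process $N$ in $\N^E$, with $N(0)=0$, adapted to a filtration for which $S$ is a L\'evy process. Feasibility, admissibility, $J_T$ and $J^*$ are defined as before, with integrals over time in place of sums. The time aggregation used in \cite{NB2} for stability also preserves our estimate.

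\begin{theorem}
Let $\mu$ be the law of $S(1)$. Under the hypotheses of Theorem \ref{thm:main}, its conclusion holds for the continuous-time optimum. The upper bound is attained by a policy which matches only at integer times.
\end{theorem}
\begin{proof}
Use the policy of Theorem \ref{thm:main} at integer times. Storing the arrivals between two reviews adds at most $c\cdot\bar\mu\le C$ to the average cost.

Conversely, consider an admissible continuous-time policy, and let $\vartheta$ be an independent uniform variable on $[0,1]$. For integers $t\ge1$, put $N'(t)=N(t-1+\vartheta)$, and carry out the matchings in their original order. This is an admissible discrete-time policy, with buffer
\[
Z'(t)=Z(t-1+\vartheta)+S(t)-S(t-1+\vartheta).
\]
Its objective $J'_T$ satisfies
\[
TJ'_T\le\int_{T-1}^TsJ_s\dd s+\E[c\cdot Z'(T)]+T\,c\cdot\bar\mu.
\]
Divide by $T$, and apply Lemma \ref{lem:lower} along horizons for which $\E|Z'(T)|$ is bounded.
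\end{proof}

\section{Conclusion}
\label{sec:concl}

For matching with real weights and correlated batches, in discrete or continuous time, we have determined the optimal long-run storage cost and profit up to a bounded error, for a workload of any dimension. Given the initial stock \eqref{eq:stock}, bounded third moments, a non-singular workload covariance and comparable slacks, the formula involves the arrivals only through their rates and that covariance.

Several questions remain open. Our constant deteriorates when $\Sigma$ becomes singular or when $b$ approaches the boundary of $K$, and we do not know whether one constant serves for the whole stability region. The policy constructed here depends on the arrival law, and we make no claim that it can be computed efficiently. Finally, for $k\ge2$ the constant $\Gamma$ is given by the linear programme \eqref{eq:gamma}, for which we have no closed form in general.

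\end{document}
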